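# Two concept-wise preferences suffice: a succinct representation theorem for preferential reasoning in a lightweight DL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that the concept-wise multipreference semantics for EL⁺⊥ is universal for succinctly described preferential reasoning. Consider any preferential model whose states are bit strings, covering all combinations of finitely many features, and whose order is given by a possibly nondeterministic Boolean circuit. We prove that it has the same consequences as a ranked knowledge base of polynomial size with only two distinguished concepts. The knowledge base uses auxiliary concept names and is computed by a randomised polynomial-time algorithm. Queries over the original vocabulary are left unchanged, and canonical models are taken to cover the concepts of the query. For ranked models, one distinguished concept suffices if a fixed guard is added to queries. The main tool is that every partial order given by a circuit has a strictly monotone cost function defined by minimisation over short certificates. We also prove that priorities of unbounded depth are necessary, that counting is necessary unless NP ⊆ P/poly, and that a deterministic polynomial-time translation would give exponential circuit lower bounds for E^NP.

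**Keywords:** Nonmonotonic Reasoning, Description Logics, Preferences, Succinctness

## 1 Introduction

Preferential semantics (Kraus et al. 1990; Lehmann and Magidor 1992) interprets "typical C's are D's" as a statement about the minimal instances of C in some order. It does not say which order to use. Many have been proposed, including those of the lexicographic closure (Lehmann 1995), of ranked knowledge bases (Brewka 2004) and of system W (Komo and Beierle 2020).

Giordano and Theseider Dupré (2020a) introduced a concept-wise construction for the description logic EL⁺⊥. Each distinguished concept orders the domain by counting, rank by rank, the violations of its own defaults. These orders are combined by a Pareto rule that respects specificity. The authors asked whether their approach could compute the lexicographic closure and accommodate other notions of specificity, and they suggested grouping defaults into coarser modules. Behind these questions is a more general one: which preferential semantics can such knowledge bases express without an exponential increase in size?

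In this paper we prove that, with auxiliary names, they express every preferential model in which states have short descriptions and comparisons have short proofs. We assume that every combination of the model's features labels some state, as canonicity requires. Two distinguished concepts suffice, and specificity is not used. The translation is independent of the background TBox and of the query. It is randomised, always sound, and complete with probability as close to one as desired. Conversely, every T-compliant ranked knowledge base is itself such a model. So ranked knowledge bases and succinct preferential models are polynomially equivalent representations.

There are three obstacles.

- A ranked TBox assigns numerical scores, while a circuit only compares two states. The obvious score, the number of better states, is #P-hard to compute in general.
- A partial order with a small circuit may not be a Pareto combination of polynomially many rankings, let alone two.
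- EL⁺⊥ has no disjunction, and the semantics requires the defaults of each distinguished concept to be jointly satisfiable.

The first is the main one. We overcome it by letting a state certify its typicality with a short chain of less typical states, and by scoring chains with random hash functions. This result concerns arbitrary circuit orders and does not depend on description logics.

We then show that each ingredient used in the translation is needed, under a complexity assumption in the case of counting, and we relate its derandomisation to circuit lower bounds.

## 2 Preliminaries: EL⁺⊥ and ranked knowledge bases

Concepts of EL⁺⊥ are given by C ::= A | ⊤ | ⊥ | C ⊓ C | ∃r.C. A TBox is a finite set of concept inclusions C ⊑ D and role inclusions r₁∘…∘rₙ ⊑ r, with the usual semantics. Concept satisfiability with respect to a TBox is decidable in polynomial time (Baader et al. 2005). We only consider subsumption queries, and omit ABoxes.

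A *query* has the form **T**(C) ⊑ D. We allow C and D to be Boolean combinations of EL⁺⊥ concepts, which makes our equivalence results stronger. A query is *simple* if C and D are conjunctions of concept names, ⊤ and ⊥.

We recall the semantics of Giordano and Theseider Dupré (2020a). A *ranked knowledge base* K consists of a strict TBox and, for each of finitely many *distinguished concepts* Cⱼ, a *ranked TBox*. This is a set of defaults **T**(Cⱼ) ⊑ D with non-negative integer ranks. An element *violates* such a default if it is in Cⱼ and not in D.

Let vⱼ(x) list the numbers of defaults of Cⱼ violated by x at each rank, highest rank first. We write x ≤ⱼ y if vⱼ(x) ≤ vⱼ(y) lexicographically, and <ⱼ for the strict part. A concept is *more specific* than another if the strict TBox makes it a proper subconcept. The *global preference* x < y holds when

1. x <ᵢ y for some i, and
2. for every j, either x ≤ⱼ y, or x <ₕ y for some Cₕ more specific than Cⱼ.

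This is a strict partial order (ibid., Proposition 1). It depends only on violation vectors, so it also compares elements of different models.

A model of the strict TBox is *canonical* if it has an instance of each satisfiable combination of the concepts of K and of the query, and of their complements. We include the concepts of the query, as do Giordano and Theseider Dupré (2020b, Definition 3). A model is *T-compliant* if each non-empty distinguished concept has an instance satisfying all its defaults. We write K ⊨ **T**(C) ⊑ D if, in every finite canonical T-compliant model, the <-minimal instances of C are instances of D.

Call K *T-compliant* if its canonical models are. Otherwise K entails every query. An instance of C, in some model of the strict TBox, is *undominated* if no instance of C, in any such model, is preferred to it. Finite canonical models exist, as disjoint unions of finite models, and they realise every relevant combination of concepts. Hence, for T-compliant K,

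> (∗) K ⊨ **T**(C) ⊑ D iff every undominated instance of C is an instance of D.

## 3 Succinct preferential models

Let E₁,…,Eₙ be EL⁺⊥ concepts, called *features*. The *profile* π(x) ∈ {0,1}ⁿ of an element x records which features it has.

**Definition 1.** A *succinct model* M consists of features E₁,…,Eₙ, a number m ≥ n, and a Boolean circuit R(s,t,β) such that

> s < t iff R(s,t,β) = 1 for some β

defines a strict partial order on the set {0,1}ᵐ of *states*. The *label* of a state is its first n bits. M is *ranked* if < is modular, that is, if s < t implies s < r or r < t for all r. The *size* of M is the length of its description.

As in Kraus et al. (1990), several states may have the same label, and smaller states are more typical. One may also give the set of states and the labelling by circuits, provided every satisfiable profile is a label. To obtain the form above, prefix each state with its label and put all other strings above all genuine states.

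**Definition 2.** Let 𝒯 be a TBox. Let [C] be the set of states whose label is the profile of an instance of C in a model of 𝒯. We write M ⊨_𝒯 **T**(C) ⊑ D if, in every model of 𝒯, each instance of C whose profile labels a minimal state of [C] is an instance of D.

**Example 1.** A T-compliant ranked knowledge base is a succinct model of polynomial size. Take as features its distinguished concepts and the right-hand sides of its defaults, let m = n, and let R compute the global preference. By (∗), the consequences over the strict TBox are the same.

In the same way one obtains succinct models from any other strict partial order of specificity, from Brewka's other strategies, and from the orders of the lexicographic closure, of system W and of the modular lexicographic semantics (Giordano and Theseider Dupré 2020b), once the ranks have been computed.

**Example 2.** Order the strings of length m ≥ 2 by 0a < 1b whenever a ≠ b. This is the standard example of Dushnik and Miller (1941). In a Pareto combination of total preorders equal to <, each a needs a preorder in which 1a is strictly below 0a. No preorder can serve two different strings a and b, as this would give the cycle 1a < 0a ≤ 1b < 0b ≤ 1a. So 2^(m−1) preorders are needed.

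Example 2 shows that we cannot hope to reproduce the order itself. We will reproduce the minimal states of every set, which is all that queries can observe.

## 4 From a comparison circuit to two numerical preferences

Strings of equal length are compared lexicographically. A circuit U(s,γ) whose output is a string defines a *certified cost*

> u(s) = min_γ U(s,γ).

We call γ a *certificate*.

**Proposition 1.** Let < be a strict partial order on {0,1}ᵐ, given by a circuit R as in Definition 1, and let k ≥ 1. In randomised time polynomial in |R| and k, one can construct a circuit U such that:

(a) for every outcome of the random choices, s < t implies u(s) ≤ u(t), and states with the same set of states above them have the same cost;

(b) with probability at least 1 − 2⁻ᵏ, for all s and t, s < t implies u(s) < u(t).

We need a lemma, whose proof is the isolation argument of Valiant and Vazirani (1986).

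**Lemma 1.** Let G ⊆ S ⊆ {0,1}ᵐ, with S ≠ ∅ and |G| ≥ |S|/2. Let h be a uniformly random affine map from 𝔽₂ᵐ to 𝔽₂^(m+1). With probability at least 1/16, the minimum of h on S is attained at a unique point, and this point is in G.

*Proof.* Choose j ∈ {1,…,m+1} such that q = 2⁻ʲ satisfies 1/4 < q|S| ≤ 1/2. Call s *small* if h(s) starts with j zeros. These events have probability q and are pairwise independent. So a given s ∈ S is the only small element of S with probability at least q(1 − q|S|) ≥ q/2. Summing these disjoint events over s ∈ G gives at least q|S|/4 ≥ 1/16. ∎

*Proof of Proposition 1.* Let L = 32(2m+k)+1, and choose independent random affine maps h₁,…,h_L as in Lemma 1. A *chain for s* is a sequence of states

> t₁ > t₂ > … > tⱼ > s, with 0 ≤ j ≤ L.

Its *score* consists of L blocks of 2m+2 bits. For i ≤ j, block i is the concatenation 0·hᵢ(tᵢ)·tᵢ. All later blocks consist of ones.

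A certificate γ contains j, the states t₁,…,tⱼ, and witnesses for the j comparisons. The circuit U(s,γ) outputs the score if the witnesses are correct. Otherwise it outputs all ones, which is the score of the empty chain. So U has polynomial size, and u(s) is the least score of a chain for s.

The chains for s depend only on the set of states above s. If s < t, every chain for t is a chain for s, by transitivity. This proves (a).

For (b), fix a state t and let S₀ = {r : r > t}. If Sᵢ₋₁ ≠ ∅, let tᵢ be its element r with least hᵢ(r)·r, and put

> Sᵢ = {r ∈ Sᵢ₋₁ : r < tᵢ}.

If Sᵢ₋₁ = ∅, put Sᵢ = ∅. The states that can extend the chain t₁,…,tᵢ₋₁ are exactly those in Sᵢ₋₁, and extending a chain lowers its score. Since scores are compared lexicographically, this greedy sequence is the best chain for t. Its length is less than L if S_(L−1) = ∅.

The set Sᵢ₋₁ is determined by h₁,…,hᵢ₋₁. If it is non-empty, let G consist of its first ⌈|Sᵢ₋₁|/2⌉ elements in a fixed linear extension of <. Each member of G has fewer than |Sᵢ₋₁|/2 elements of Sᵢ₋₁ below it. By Lemma 1, conditionally on h₁,…,hᵢ₋₁, we have |Sᵢ| ≤ |Sᵢ₋₁|/2 with probability at least 1/16. Hence

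> 𝔼|Sᵢ| ≤ (31/32)·𝔼|Sᵢ₋₁|.

Since (31/32)³² < 1/2,

> Pr[S_(L−1) ≠ ∅] ≤ 2ᵐ·(31/32)^(32(2m+k)) ≤ 2^(−m−k).

By a union bound, with probability at least 1 − 2⁻ᵏ the best chain of *every* state has length less than L.

Suppose this holds, and let s < t. Let t₁,…,tⱼ be the best chain for t. Then t₁,…,tⱼ,t is a chain for s. The two scores have the same first j blocks. Block j+1 starts with 0 in the new score and with 1 in the old one. So u(s) < u(t). ∎

If < is modular, incomparable states have the same states above them. In that case, when (b) holds, we have s < t *if and only if* u(s) < u(t).

For a general partial order, minimising u over a set finds some of its minimal states, but not all. To recover the others, we use a second cost. Consider strings w = (s,z,β,γ), where z is a *reference state*. Let b(w) = 0 if s = z or R(s,z,β) = 1, and b(w) = 1 otherwise. Writing z̄ for the bitwise complement of z, put

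> c₁(w) = z·b(w)·U(s,γ),  c₂(w) = z̄·b(w)·U(s,γ).

As usual, w′ *Pareto-dominates* w if it is no worse in either cost and better in one. For a set S of states, let Q(S) be the set of first components of the Pareto-minimal strings among those with s ∈ S.

**Proposition 2.** For every set S of states, min(S) ⊆ Q(S). If u is strictly monotone, then min(S) = Q(S).

*Proof.* Strings with different reference states are incomparable, because c₁ and c₂ order them in opposite ways. Strings with the same reference state are ordered by b(w)·U(s,γ) under both costs.

Let s ∈ min(S), and take z = s. The strings over S with this reference state and with b(w) = 0 are exactly those with first component s. One of them with least U(s,γ) is Pareto-minimal.

Conversely, let u be strictly monotone, let s′ < s be in S, and let w = (s,z,β,γ). If b(w) = 0, then s′ < z by transitivity, and we choose a witness β′ for this. Otherwise β′ is arbitrary. Choose γ′ with U(s′,γ′) = u(s′), and let w′ = (s′,z,β′,γ′). Then b(w′) ≤ b(w) and U(s′,γ′) < u(s) ≤ U(s,γ). So w′ Pareto-dominates w. ∎

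## 5 Encoding the two preferences in ranked TBoxes

In this section we turn the two costs into a knowledge base. The proofs of Proposition 3 and Lemma 2 are in Appendix A.

Let Γ be a circuit of binary NAND gates with inputs 1,…,p, where p ≥ n, computing two costs c₁(w), c₂(w) ∈ {0,1}^ℓ. Let o(j,r) be the node that holds bit r of cⱼ, most significant bit first. We assume that

> (†) c₁(w) = c₁(w′) iff c₂(w) = c₂(w′),

which holds for the costs of Section 4.

We use the following fresh names, for j ∈ {1,2} and a ∈ {0,1}:

- Aⱼ and Hⱼ;
- V(g,a), for each node g, meaning that g has value a;
- Xⱼ(i,a), for each input i;
- Yⱼ(r), for r = 1,…,ℓ.

The set 𝒮 of strict inclusions is:

1. ⊤ ⊑ Aⱼ;
2. V(i,1) ⊑ Eᵢ and V(i,0) ⊓ Eᵢ ⊑ ⊥, for i ≤ n;
3. V(g,0) ⊓ V(g,1) ⊑ ⊥, for every node g;
4. V(e,a) ⊓ V(f,a′) ⊑ V(g,1−aa′), for every gate g with arguments e and f;
5. H₃₋ⱼ ⊓ Xⱼ(i,a) ⊑ V(i,a) and H₃₋ⱼ ⊓ Yⱼ(r) ⊑ V(o(j,r),0).

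The distinguished concepts are A₁ and A₂. The ranked TBox of Aⱼ is:

| Default | Rank |
|---|---|
| **T**(Aⱼ) ⊑ Hⱼ | ℓ+1 |
| **T**(Aⱼ) ⊑ Xⱼ(i,a), for all i and a | ℓ |
| **T**(Aⱼ) ⊑ Yⱼ(r), for all r | ℓ−r |

Counting at rank ℓ replaces disjunction, by favouring elements that give a value to every input. The lower ranks read the output. The defaults of each concept are constrained only when the highest default of the *other* concept holds. This is what makes the knowledge base T-compliant.

For a TBox 𝒯, let K_Γ(𝒯) have strict part 𝒯 ∪ 𝒮 and these two ranked TBoxes. As A₁ and A₂ are equivalent, neither is more specific, and the global preference is the plain Pareto order. Let K¹_Γ(𝒯) be obtained by keeping only A₁ as a distinguished concept.

**Proposition 3.** Let 𝒯 be satisfiable, and let 𝒯, C and D contain no fresh names. Let W be the set of inputs of Γ that start with the profile of an instance of C in a model of 𝒯. Both knowledge bases are T-compliant, and:

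(a) K_Γ(𝒯) ⊨ **T**(C) ⊑ D iff, in all models of 𝒯, every instance of C whose profile starts a Pareto-minimal member of W is in D;

(b) K¹_Γ(𝒯) ⊨ **T**(C ⊓ H₂) ⊑ D iff, in all models of 𝒯, every instance of C whose profile starts a c₁-minimal member of W is in D.

We can now prove the main result.

**Theorem 1 (succinct representation).** Given a succinct model M and k ≥ 1, one can construct, in randomised time polynomial in |M| and k, strict inclusions and two ranked TBoxes with the following properties. Let 𝒯 range over satisfiable TBoxes and **T**(C) ⊑ D over queries, both without fresh names. Let K(𝒯) be the result of adding 𝒯 to the construction.

1. K(𝒯) is T-compliant, and K(𝒯) ⊨ **T**(C) ⊑ D implies M ⊨_𝒯 **T**(C) ⊑ D.
2. With probability at least 1 − 2⁻ᵏ, simultaneously for all 𝒯, C and D,

> K(𝒯) ⊨ **T**(C) ⊑ D iff M ⊨_𝒯 **T**(C) ⊑ D.

If M is ranked, the same holds with one ranked TBox, provided K(𝒯) is asked **T**(C ⊓ H) ⊑ D for a fixed fresh name H.

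*Proof.* Construct U by Proposition 1. Let Γ compute the two costs of Section 4, and take K(𝒯) = K_Γ(𝒯). An input w = (s,z,β,γ) starts with the label of s. So the set W of Proposition 3 consists of the strings with s ∈ [C].

By Proposition 3(a), entailment from K(𝒯) is the condition of Definition 2 with Q([C]) in place of min([C]). By Proposition 2, Q([C]) always contains min([C]), which gives (1). The two sets are equal for all 𝒯 and C when u is strictly monotone, which gives (2).

If M is ranked, take w = (s,γ) and c₁(w) = c₂(w) = U(s,γ), and use K¹_Γ(𝒯) with H = H₂. By Proposition 1(a) and modularity, every minimal state of [C] minimises u on [C]. The converse holds when u is strictly monotone. Proposition 3(b) gives the result. ∎

In particular, an exactly equivalent knowledge base of polynomial size always *exists*. By Example 1 there is also a translation in the other direction. Moreover, taking k = σ+2, a union bound shows that one choice of the maps hᵢ works for all models with m-bit states and size at most σ.

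No randomness is needed when a strictly monotone cost is already given by a circuit. This is so for ranked knowledge bases themselves. Say that a default has *priority* over another if its concept is more specific, or if it has the same concept and a higher rank. The *height* of a default is the largest size of a priority chain strictly below it. The *depth* of K is the largest size of a priority chain.

**Lemma 2.** Let K have N defaults and depth d. Give a default of height h the weight (N+1)ʰ, and let ρ(x) be the total weight of the defaults violated by x. Then 0 ≤ ρ(x) < (N+1)ᵈ, and x < y implies ρ(x) < ρ(y).

Using ρ for U in the proof of Theorem 1 gives:

**Corollary 1.** Every T-compliant ranked knowledge base can be translated, in deterministic polynomial time, into one with two distinguished concepts, neither more specific than the other, that entails the same queries without fresh names.

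## 6 Limits of the representation

The second concept cannot be dropped. One concept gives a modular order, so its consequences satisfy Rational Monotonicity, with or without a guard. General preferential models do not (Lehmann and Magidor 1992).

The remaining limits already hold for simple queries. Their proofs are in Appendix B. We use models whose features are concept names Pᵢ⁰ and Pᵢ¹, for i ≤ n, over the TBox 𝒯ₙ = {Pᵢ⁰ ⊓ Pᵢ¹ ⊑ ⊥ : i ≤ n}. A ranked knowledge base *matches* such a model if they agree on all simple queries over these names. It may have any auxiliary symbols and any number of distinguished concepts.

**Proposition 4 (priorities).** There are ranked models Mₙ of size polynomial in n such that every matching knowledge base with N defaults and depth d satisfies (N+1)ᵈ ≥ 2ⁿ.

**Proposition 5 (counting).** Unless NP ⊆ P/poly, there is a polynomial-size family of ranked models that is not matched by any polynomial-size family of knowledge bases having at most one default of each rank in each ranked TBox.

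**Proposition 6 (randomness).** Suppose a deterministic polynomial-time algorithm, possibly with an NP oracle, computes a matching knowledge base for every ranked succinct model of the above form. Then E^NP contains a language of circuit complexity 2^Ω(n).

To our knowledge, this circuit lower bound is open.

Finally, the hypothesis of Theorem 1 concerns the order. It cannot be replaced by tractability of simple queries.

**Proposition 7.** Unless PSPACE ⊆ P^NP/poly, there is a family of ranked models, of unrestricted size, whose simple queries are decidable in time polynomial in n and the query, and which is not matched by knowledge bases of size polynomial in n.

## 7 Conclusions and related work

We have shown that ranked EL⁺⊥ knowledge bases with two distinguished concepts represent all succinct preferential models in polynomial size. As regards expressiveness, this answers the questions of Giordano and Theseider Dupré (2020a): the lexicographic order, other notions of specificity and coarser modules can all be compiled into their original semantics. The defaults produced are auxiliary devices. They need not be entailed themselves, which that semantics permits, and we make no claim about practical performance.

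Kraus et al. (1990) and Lehmann and Magidor (1992) proved representation theorems without polynomial size bounds. Preferential models given by circuits were used by Sauerwald et al. (2025) to study the complexity of entailment. Coste-Marquis et al. (2004) and Fargier et al. (2021) compare the succinctness of particular preference languages, requiring the order itself to be preserved. Example 2 shows why we preserve only its minimal states. Cadoli et al. (2000) obtain polynomial translations between formalisms from their compilability classes, but their reductions may transform the query by a circuit. In the two-concept part of Theorem 1, the query is unchanged.

Closest to Proposition 1 in purpose is the work of Alviano et al. (2018). They strengthen several preference relations of *asprin* (Brewka et al. 2015) so that some optimal answer sets can be found by native ASP optimisation. Proposition 1 gives a reduction of this kind for every strict partial order that can be checked in polynomial time, at the price of randomness and of guessing a certificate. The added module does not depend on the program being optimised.

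Closest in complexity theory is the Linear Ordering Principle of Korten and Pitassi (2024), the problem of finding the minimum of a linear order given by a circuit. Hirsch and Volkovich (2025, 2026) solve it with an approximate counting oracle, in the first paper by repeatedly reducing the rank by a constant factor. Related sampling arguments go back to Cai (2007). These algorithms find the minimum of one given set. Proposition 1 fixes one cost that works for all subsets at once, applies to partial orders, and has certificates that are checked without an oracle.

Several devices are borrowed. For a linear order, our best chains resemble search paths in the randomised search trees of Seidel and Aragon (1996). Reference states are an order-theoretic version of the reference points of multi-objective optimisation (Wierzbicki 1980), and give a succinct form of the decomposition of choice functions by Aizerman and Malishevski (1981). Minimisation over certificates is the model of computation of Krentel (1988). Counting is known to make lexicographic inference hard already on Horn theories (Eiter and Lukasiewicz 2000).

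Two questions remain. Our construction uses O(m²) ranks for constant error, and we do not know whether O(m) suffice. Our models also observe only finitely many features, so the theorem does not cover preferences that inspect role successors to unbounded depth.

## Appendix A. Proofs for Section 5

### Proof of Proposition 3

We start with two observations.

*Reading an input from an element.* Let x be in H₃₋ⱼ, in a model of 𝒯 ∪ 𝒮. By inclusions 3 and 5, x is in at most one of Xⱼ(i,0) and Xⱼ(i,1) for each i. So the second entry of vⱼ(x) is at least p.

Suppose it equals p. Then there is a unique input w(x) such that x is in V(i,w(x)ᵢ) for all i. This input is determined by the names V, so it does not depend on j. By inclusion 2, it starts with π(x). By inclusions 3 and 4, x is in V(g,a) exactly when node g has value a on w(x). By inclusion 5, x can be in Yⱼ(r) only if bit r of cⱼ(w(x)) is 0. So the last ℓ entries of vⱼ(x) are at least cⱼ(w(x)), bitwise and hence lexicographically.

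*Building an element from an input.* Let x be an element of a model of 𝒯, let w start with π(x), and let ∅ ≠ J ⊆ {1,2}. Interpret A₁ and A₂ as the whole domain. Let no element other than x belong to any other fresh name. Put x in:

- V(g,a), when g has value a on w;
- Hⱼ, for j ∈ J;
- all Xⱼ(i,wᵢ), and those Yⱼ(r) for which bit r of cⱼ(w) is 0, if 3−j ∈ J;
- all Xⱼ(i,a) and all Yⱼ(r), if 3−j ∉ J.

This gives a model of 𝒯 ∪ 𝒮 in which concepts without fresh names keep their extensions. Write x[w,J] for x in this model. Its violation vectors are:

| J | v₁ | v₂ |
|---|---|---|
| {1,2} | (0, p, c₁(w)) | (0, p, c₂(w)) |
| {1} | all zeros | (1, p, c₂(w)) |
| {2} | (1, p, c₁(w)) | all zeros |

The last two rows prove T-compliance. For w ∈ W, let [w,J] denote x[w,J] for some instance x of C whose profile starts w.

*Part (a).* We first show that the profile of an undominated instance x of C starts a Pareto-minimal member of W.

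If x is in neither H₁ nor H₂, it is dominated by any [w,{1,2}]. So this case does not occur.

Suppose x is in H₁ and not in H₂. Let w\* minimise c₂ on W. Since [w\*,{1}] does not dominate x, we have v₂(x) ≤ (1,p,c₂(w\*)). By the first observation, w(x) is defined and c₂(w(x)) ≤ c₂(w\*). So w(x) minimises c₂ on W, and by (†) it is Pareto-minimal. The case in which x is only in H₂ is symmetric.

Suppose x is in both. If the second entries of both its vectors exceeded p, any [w,{1,2}] would dominate it. So w(x) is defined, and vⱼ(x) ≥ (0,p,cⱼ(w(x))) for both j. If some w′ ∈ W Pareto-dominated w(x), then [w′,{1,2}] would dominate x. Hence w(x) is Pareto-minimal.

Conversely, let w ∈ W be Pareto-minimal, and let x be any instance of C, in a model of 𝒯, whose profile starts w. Suppose an instance y of C dominates x[w,{1,2}]. Then y is in H₁ and H₂, and the second entries of both its vectors equal p. By the first observation, w(y) ∈ W Pareto-dominates w, a contradiction. So x[w,{1,2}] is undominated, and it is in D iff x is.

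Together with (∗), these two facts give (a).

*Part (b).* We may assume W ≠ ∅. Let c be the minimum of c₁ on W. By the first observation, every instance x of C ⊓ H₂ has v₁(x) ≥ (0,p,c), and equality implies c₁(w(x)) = c. By the second, x[w,{1,2}] attains this bound whenever c₁(w) = c. The claim follows from (∗). ∎

### Proof of Lemma 2

Heights are at most d−1, which gives the bound on ρ.

Let x < y. Group the defaults into classes by concept and rank. All members of a class have the same height. Call a class *differing* if x and y violate different numbers of its members. Some class is differing. Let h be the greatest height of such a class.

Take any differing class of height h, belonging to Cⱼ. It is the differing class of Cⱼ with highest rank. If x had more violations in it than y, then x ≤ⱼ y would fail. Some more specific concept would then have a differing class, whose height would exceed h. So x has fewer violations in every differing class of height h.

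These classes contribute at least (N+1)ʰ to ρ(y) − ρ(x). All defaults of smaller height together weigh less than (N+1)ʰ. ∎

## Appendix B. Proofs for Section 6

For v ∈ {0,1}ⁿ, let F(v) be the conjunction of the names Pᵢ^(vᵢ). Profiles of this form are called *total*. If v and v′ differ in one bit, let F(v,v′) be the conjunction of their n−1 common names.

Let K match a model over 𝒯ₙ. The queries **T**(C) ⊑ ⊥ show that K is T-compliant, that each F(v) is satisfiable with respect to its strict TBox, and that different F(v) are disjoint. Let ρ(v) be the least value of ρ on an instance of F(v).

A set B of defaults is *compatible* with an EL⁺⊥ concept C if some instance of C satisfies all of B. This is decidable in polynomial time. Take a new name Z, add Z ⊑ C and, for each **T**(Cⱼ) ⊑ D in B, the inclusion Z ⊓ Cⱼ ⊑ D, and test whether Z is satisfiable. By guessing B, deciding whether C has an instance with ρ at most a given number is in NP. So the least value of ρ on C is computable in polynomial time with an NP oracle.

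**Lemma 3.** If K ⊨ **T**(F(v,v′)) ⊑ F(v), then ρ(v) < ρ(v′).

*Proof.* By Lemma 2, every instance of F(v,v′) with least ρ is undominated. It is therefore in F(v) and not in F(v′). Every instance of F(v′) is an instance of F(v,v′), and so has a strictly greater value. ∎

### Proof of Proposition 4

Order the total profiles by their position in the binary reflected Gray code, and put all other profiles last. This order has a circuit of polynomial size. For consecutive v and v′, the model satisfies **T**(F(v,v′)) ⊑ F(v). By Lemma 3, ρ takes at least 2ⁿ values. By Lemma 2, it takes at most (N+1)ᵈ. ∎

### Proof of Proposition 5

Let v ∈ {0,1}ⁿ encode a propositional formula φᵥ, and use one additional pair of features, called Yes and No. A state is a profile followed by a truth assignment. There are three levels:

1. states with profile F(v) ⊓ Yes whose assignment satisfies φᵥ;
2. states with profile F(v) ⊓ No;
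3. all other states.

The model satisfies **T**(F(v)) ⊑ Yes if φᵥ is satisfiable, and **T**(F(v)) ⊑ No otherwise.

Let K match this model and have at most one default for each concept and rank. List its defaults in a linear extension of priority, highest first. Build B greedily, adding each default if the resulting set is compatible with F(v).

Every instance x of F(v) satisfying B is undominated. Indeed, let y be another instance, and consider the first default in the list on which x and y differ, if there is one. By the greedy choice, x satisfies it and y does not. It is the highest-ranked difference within its concept Cⱼ, so x <ⱼ y. No more specific concept shows a difference. Hence y < x fails.

It follows that φᵥ is satisfiable iff B is compatible with F(v) ⊓ Yes. With K as advice, this is a polynomial-time test for satisfiability. ∎

### Proof of Proposition 6

The Linear Ordering Principle is the following search problem. Given a circuit defining a relation on {0,1}ⁿ, find either a violation of the axioms of a strict linear order, or the least element. Korten and Pitassi (2024) proved that time 2^O(n) with an oracle for this problem contains a language of circuit complexity 2^Ω(n); see also Hirsch and Volkovich (2025, Section 1.3.2). It therefore suffices to solve the problem in polynomial time with an NP oracle.

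Use the oracle to search for a violation. If there is none, order the total profiles by the given circuit, put all other profiles last, and compute a matching K. If v\* is the least element, then K ⊨ **T**(⊤) ⊑ F(v\*). By Lemma 2, all elements with least ρ are in F(v\*). So bit i of v\* is 1 exactly when the least value of ρ on Pᵢ¹ equals its least value on ⊤. Both values can be computed with the oracle. ∎

### Proof of Proposition 7

Fix a deterministic polynomial-space machine for a PSPACE-complete language, and an input length.

*An acyclic function.* Consider tuples consisting of an input x, a side in {0,1}, a binary clock and a configuration. Define a polynomial-time partial function f that advances the clock and the computation, until the clock reaches a bound on the running time. At that point, an accepting configuration on side 0 is sent to the initial tuple for x on side 1. A rejecting configuration on side 1 is sent to the initial tuple for x on side 0. Otherwise f is undefined.

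A cycle of f would pass through both initial tuples, so x would be both accepted and rejected. Hence f is acyclic. There is a path from the side-0 initial tuple to the side-1 initial tuple if x is accepted, and a path in the opposite direction if x is rejected.

*Changing one bit at a time.* Use strings (c,e,θ), with two registers and a two-bit phase.

- In phase 00, if f(c) is defined, correct the first bit in which e differs from f(c). If there is none, go to phase 01.
- In phase 01, correct the first bit in which c differs from e. If there is none, go to phase 11.
- From phase 11 go to 10, and from 10 go to 00.

A full round replaces c by f(c), and there are no cycles within a phase. We obtain an acyclic set of directed edges of a cube {0,1}ⁿ, recognisable in polynomial time. For each x we also obtain two efficiently computable vertices aₓ and bₓ, namely (c,c,00) for the two initial tuples c. There is a path from aₓ to bₓ if x is accepted, and from bₓ to aₓ otherwise.

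*The model.* Rank the satisfiable profiles as follows. First come the non-total profiles, by increasing number of features, except the profiles F(v,v′) for edges v → v′. Next come the total profiles, in a topological order of the edges. All remaining profiles come last.

For a satisfiable conjunction C of features, the least profile containing C is C itself, unless C = F(v,v′) for an edge v → v′. In that case it is F(v). So simple queries are decidable in polynomial time.

If K matches this model, Lemma 3 shows that ρ increases along edges. Hence x is accepted iff ρ(aₓ) < ρ(bₓ). With a polynomial-size K as advice, this can be decided in polynomial time with an NP oracle. ∎
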